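# The Hand-off Cost of Long-Term Fairness in Karma

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a long-term fair allocator takes resources away from users that still want them. In Karma, each such *revocation* forces a hand-off, which flushes the old holder's data to persistent storage. Classical max-min fairness revokes at most one slice per newly requested slice. Karma also revokes slices while demands stand still, because credit balances keep moving.

We bound this cost for $n$ users with equal fair shares, divisible slices, and credits that never run out. If every user receives more than its guaranteed share in every quantum, Karma revokes at most $1+H_{n-1}\approx\ln n$ slices per requested slice, and this constant is tight. The same lower bound holds for every Pareto-efficient mechanism that prioritizes the least-served users up to an error sublinear in time, even if it knows all future demands. For arbitrary demands and any guaranteed share, Karma revokes $O(\log n\cdot\log 2\Delta)$ slices per requested slice. Here $\Delta$ is the ratio of the largest to the smallest positive demand beyond the guaranteed share.

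## 1 Introduction

A shared pool must be reallocated when demands change, and for stateful resources such as memory, reallocation is expensive. The Karma system of Vuppalapati et al. [1] has a dedicated hand-off protocol for this purpose. When a slice changes owner, its contents are written to persistent storage, whose latency in their deployment is 50–100 times that of the pool.

Karma improves on max-min fairness by remembering the past. It records consumption in credits and favors users that have received less. Its efficiency, fairness and incentives have been analyzed in [1, 2, 3, 4]. This paper asks a question that those analyses leave aside: *how many hand-offs does remembering the past cause?*

Some hand-offs are unavoidable, so we compare two totals. A slice is *requested* when a user raises its demand by one slice. A slice is *revoked* when it is taken from a user that still demands it. Max-min fairness never revokes more than is requested. For Karma, no such relation is apparent. One burst can set off a long cascade of revocations (§2), and the credit imbalance behind the cascade can be built up by tiny demand changes held for a long time.

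We show that the cascades are short in an amortized sense, and that long-term fairness makes them unavoidable. Throughout, fair shares are equal, slices are divisible, and credits never run out. We write $H_k=1+\frac12+\dots+\frac1k$.

- **An exact constant.** If every user receives more than its guaranteed share in every quantum, Karma revokes at most $1+H_{n-1}$ slices per requested slice (Theorem 1).
- **A matching lower bound for all long-term fair mechanisms.** Karma approaches this constant. So does every Pareto-efficient mechanism that prioritizes the least-served users up to an error $o(t)$ at time $t$, even an offline one (Theorem 2). Allowing a relative error $\varepsilon$ still costs $\Omega(\log\min\{n,1/\varepsilon\})$ (Corollary 1).
- **Arbitrary demands.** For every guaranteed share and every demand sequence, Karma revokes $O(\log n\cdot\log2\Delta)$ slices per requested slice, where $\Delta$ is the ratio between the extreme positive demands beyond the guaranteed share (Theorem 3).

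Neither upper bound depends on the number of quanta. The general bound has the optimal order when $\Delta$ is bounded by a constant (at least 3). We do not know whether its dependence on $\Delta$ is necessary.

## 2 Motivation

**One burst, many hand-offs.** Four users share 48 slices, with no guaranteed share. Each demands and holds 12 slices. In the past, users 2, 3 and 4 have received 6, 12 and 54 fewer slices than user 1. User 4 now raises its demand to 18, and no demand changes again. Karma allocates as follows.

| Quanta | User 1 | User 2 | User 3 | User 4 | Revoked |
|---|---|---|---|---|---|
| before | 12 | 12 | 12 | 12 | |
| 1 | **6** | 12 | 12 | 18 | 6 |
| 2–3 | 9 | **9** | 12 | 18 | 3 |
| 4–6 | 10 | 10 | **10** | 18 | 2 |
| 7 onward | 12 | 12 | 12 | **12** | 6 |

At first, the user with the fewest credits bears the whole shortage. Each time another user's balance falls to the same value, the shortage is divided again. Six requested slices cause $17=6(1+H_3)$ revocations. Max-min fairness revokes nothing here.

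**Why an amortized bound is needed.** The length of this cascade was determined by the credit balances, which predate the burst. Other balances and unequal demands give other cascades. For example, a user with a high demand can take over the entire shortage, which can then be divided all over again. We therefore account for the revocations stored in the credit state, and bound how much a demand change can add to that store.

## 3 Hand-offs in Karma

### 3.1 Preliminaries

There are $n\ge2$ users, a pool of $nf$ slices, and quanta $t=1,\dots,T$. User $i$ demands $d_i^t\ge0$ and receives $r_i^t\in[0,d_i^t]$, with $d^0=r^0=0$. Its cumulative allocation is $R_i^t=\sum_{\tau\le t}r_i^\tau$. A mechanism is *Pareto efficient* if $\sum_i r_i^t=\min(nf,\sum_i d_i^t)$ in every quantum. Writing $s^+=\max(s,0)$, the numbers of requested and revoked slices are

$$
Q=\sum_{t,i}\big(d_i^t-d_i^{t-1}\big)^+,\qquad
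\mathrm{Rev}=\sum_{t,i}\big(\min(r_i^{t-1},d_i^t)-r_i^t\big)^+ .
$$

Any other slice that leaves a user is released because that user's demand fell. Hence at most $\mathrm{Rev}+Q$ slices leave their holders in total.

**Water-filling.** Given levels $L\in\mathbb R^n$, caps $e\ge0$ and a supply $C\ge0$, let $\mathrm{Fill}(L,e,C)$ be the vector

$$x_i=\min\big((\ell-L_i)^+,\,e_i\big),$$

where the *water level* $\ell$ is chosen so that $\sum_i x_i=\min(C,\sum_i e_i)$. The vector is unique even when $\ell$ is not.

**Karma.** We use Algorithm 1 of [1] with divisible slices and, as in that paper's analysis, enough initial credits that nobody runs out. The guaranteed share is $\alpha f$, where $\alpha\in[0,1]$. A user's *level* $L_i^t$ is the negative of its credit balance, ignoring the initial and free credits that all users receive alike. Starting from $L^0=0$, Karma computes

$$
e_i^t=(d_i^t-\alpha f)^+,\qquad C_t=nf-\sum_i\min(d_i^t,\alpha f),\qquad x^t=\mathrm{Fill}(L^{t-1},e^t,C_t),
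$$

and allocates $r_i^t=\min(d_i^t,\alpha f)+x_i^t$.

A user with $e_i^t>0$ is a *borrower*, and its level becomes $L_i^t=L_i^{t-1}+x_i^t$. Other users may be paid for donated slices, which lowers their levels. We will not need the details of these payments. When $\alpha=0$, we have $L^t=R^t$.

Let $e_{\min}$ and $e_{\max}$ be the smallest and largest positive values of $e_i^t$, and put $\Delta=e_{\max}/e_{\min}$. If there are no borrowers, nothing is revoked, and we set $\Delta=1$.

**Long-term fairness.** A Pareto-efficient mechanism is *$\beta$-fair* if, on every demand sequence,

$$
r_j^t>0\ \text{ and }\ r_i^t<d_i^t\quad\Longrightarrow\quad R_j^t\le R_i^t+\beta(t).
$$

In words, a user is not served while an unsatisfied user is far behind it. The mechanism is *long-term fair* if this holds for a nondecreasing $\beta(t)=o(t)$, which may depend on $n$ and $f$. Karma with $\alpha=0$ is $0$-fair.

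### 3.2 Hand-off Guarantees

We give the idea behind each result here. Complete proofs are in Appendix A.

We say that Karma *serves everyone* on a demand sequence if $r_i^t>\alpha f$ for all $i$ and all $t\ge1$. This holds, for example, if $d_i^t-\alpha f$ always exceeds the overload $(\sum_j d_j^t-nf)^+$.

**Theorem 1.** *On every demand sequence on which it serves everyone, Karma satisfies* $\mathrm{Rev}\le(1+H_{n-1})\,Q$.

For each $k$, separate the $k$ users with the highest levels from the rest. The growth rate of the lower group's total allocation can rise only by the amount requested. It falls whenever slices are handed from the lower group to the upper one. So each of these $n-1$ cuts has a budget of $Q$.

When everyone is served, the recipients of a hand-off in a cascade are at the very top. If there are $K$ of them, at least a $k/K$ fraction of the hand-off crosses cut $k$, for each $k\le K$. Weighting cut $k$ by $1/k$ counts the whole hand-off and costs $H_{n-1}Q$. The remaining $Q$ covers revocations made at the moment of a request.

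This cost is not specific to Karma's credit scheme.

**Theorem 2.** *Fix $n\ge2$, $\alpha<1$ and $\varepsilon>0$, and let $f$ be a sufficiently large integer. Let $M$ be either Karma with parameter $\alpha$ or any long-term fair mechanism, possibly one that knows all future demands. There is a sequence of integer demands with $\Delta\le3$, on which Karma serves everyone, such that $M$ has*
$$\mathrm{Rev}\ge(1+H_{n-1}-\varepsilon)\,Q .$$

We repeat the cascade of §2, restoring the credit imbalance between repetitions with small demand changes. Lengthening every stage leaves $Q$ unchanged. By the next lemma, it also forces any long-term fair mechanism to reproduce Karma's average allocation in each stage.

**Lemma 1.** *Let $R^t$ be the cumulative allocation of Karma with $\alpha=0$, and let $\hat R^t$ be that of a $\beta$-fair mechanism on the same demands, with $\beta$ nondecreasing. For all $t\le T$,*
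$$\|\hat R^t-R^t\|_\infty\le\tfrac{n-1}{2}\,\beta(T),\qquad\|\hat R^t-R^t\|_1\le\tfrac{n^2}{4}\,\beta(T).$$

The construction also applies when fairness is required only up to a small relative error.

**Corollary 1.** *Suppose a Pareto-efficient mechanism ensures $R_j^t\le(1+\varepsilon)R_i^t$ whenever $r_j^t>0$ and $r_i^t<d_i^t$. For every integer $m$ with $2\le m\le n$ and $12\varepsilon m^5\le1$, there is a sequence of real-valued demands on which it has $\mathrm{Rev}\ge\frac14H_{m-1}Q>0$.*

Finally, we remove the assumption that everyone is served.

**Theorem 3.** *For every $\alpha\in[0,1]$ and every demand sequence, Karma satisfies*
$$\mathrm{Rev}\le64\,H_n\,\lceil\log_2 8\Delta\rceil\,Q .$$

If $\alpha f$ and all demands are integers and no demand exceeds the pool, then $\Delta\le nf$. The bound is then $O(\log n\cdot\log(nf))\,Q$.

The new difficulty is that users with few credits may be unable to borrow at all. Hand-offs then occur in the middle of the level order, at a position that moves over time, so the fixed weights of Theorem 1 no longer count them.

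We observe that, while demands are unchanged, slices always move from users borrowing more than some amount $v$ to users borrowing less than $v$. For each dyadic range of $v$, we rank only the users whose borrowing is at least comparable to $v$. Users enter and leave this ranking gradually. A second budget, for transfers across a fixed borrowing amount, pays for their entries. All values of $v$ below $e_{\min}/4$ are handled together, by running the same argument on unmet demand in the reverse order.

### 3.3 Discussion

**Indivisible slices.** Allocating whole slices adds a cost even when demands are constant. With $\alpha=0$, three slices and demands $(3,3,0)$, the odd slice changes hands at least once every two quanta.

For $\alpha=0$ and integer demands and pool size, this extra cost is independent of $f$. The slice-by-slice algorithm is $1$-fair, because a user's last slice in a quantum is granted when its level is lowest among unsatisfied users. By Lemma 1, each of its allocation vectors is within $n^2/2$ of the divisible one in $\ell_1$. The upper bounds therefore hold for it with an additive term $n^2T$.

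**Donors and newcomers.** The proof of Theorem 3 allows arbitrary changes to the credits of non-borrowers. It therefore covers every rule for paying donors. It also covers every rule for a newcomer's initial balance, provided the pool and the guaranteed share stay fixed and the newcomer is counted among the $n$ users, with zero demand before it arrives.

## 4 Related Work

We know of no earlier bound on the reallocation volume of Karma or of dynamic max-min fairness.

**Allocation for dynamic demands.** Karma with $\alpha=0$ is the dynamic max-min mechanism of Freeman et al. [2], whose incentives were analyzed by Fikioris, Agarwal and Tardos [3]. Zahedi and Freeman [4] give axioms for repaying lenders. Banerjee, Deo-Campo Vuong and Kleinberg [5] show that water-filling is minimax optimal for a broad class of equity objectives. These works concern what users receive. They do not bound how much the allocation changes between quanta.

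**Fairness with few disruptions.** The closest line of work is that of Friedman, Psomas and Vardi [6] and Im et al. [7]. They count the jobs whose allocations change while an approximately fair division is maintained under arrivals and departures. For example, [7] proves a $\Theta(\log n)$ bound per job for monotone policies with arrivals only. Their target allocation changes when the set of jobs changes. Karma's allocation moves even when its input does not, and we measure that movement by volume.

**Techniques.** The exchange step in Lemma 1 is adapted from [1] and [3, Lemma 3.3]. Its quadratic invariant is the one familiar from the greedy algorithm for the carpool problem [8, 9]. The threshold sums in §A.4 are standard in majorization theory. Harmonic weights on the top $k$ entries recall the analysis of cup games [10]. Paying for future collisions with a potential is in the spirit of Glimm's interaction functional [11]. Our proofs use no theorem from these works.

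## 5 Conclusion

With divisible slices and equal fair shares, long-term fairness raises the worst-case number of revocations per requested slice from one to at least $1+H_{n-1}$. Karma pays no more than this when it serves everyone, and at most $O(\log n\cdot\log2\Delta)$ in general.

The gap for large $\Delta$ remains open: we have neither removed the factor $\log2\Delta$ nor shown that it is needed. It is also open whether relative error $\varepsilon$ can be achieved with a number of revocations per request that is independent of $n$.

## A Proofs

### A.1 Water-filling preliminaries

We write $x(A)=\sum_{i\in A}x_i$ and take minima of vectors coordinatewise. The contributions of quantum $t$ to $Q$ and $\mathrm{Rev}$ are $Q_t$ and $\mathrm{Rev}_t$. If $\ell_t$ is the water level in quantum $t$, the definition of Karma gives

$$
x_i^t<e_i^t\ \Rightarrow\ L_i^t\ge\ell_t,\qquad x_i^t>0\ \Rightarrow\ L_i^t\le\ell_t. \tag{1}
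$$

**Lemma 2.**

*(a) Let $e\le e'$, $x=\mathrm{Fill}(L,e,C)$ and $x'=\mathrm{Fill}(L,e',C)$. Then $x\ge\min(x',e)$ and*
$$\sum_i(x_i-x_i')^+\le\sum_i(x_i'-x_i)^+\le\|e'-e\|_1 .$$

*(b) For arbitrary caps and supplies,*
$$\|\mathrm{Fill}(L,e,C)-\mathrm{Fill}(L,e',C')\|_1\le2\|e-e'\|_1+|C-C'| .$$

*Proof.* (a) If $\sum_ie_i\le C$, then $x=e$. Otherwise both vectors sum to $C$, and we may choose water levels with $\ell'\le\ell$. In either case $x\ge\min(x',e)$ and $x'-x\le e'-e$. The remaining inequality holds because $\sum_ix_i'\ge\sum_ix_i$.

(b) Change the caps from $e$ to $\min(e,e')$ and then to $e'$, applying (a) twice. Changing the supply moves all coordinates in the same direction, by at most $|C-C'|$ in total. ∎

Max-min fairness is the rule $r^t=\mathrm{Fill}(0,d^t,nf)$. By (a), the vector $z=\mathrm{Fill}(0,\min(d^{t-1},d^t),nf)$ satisfies $z\ge\min(r^{t-1},d^t)$ and $\sum_i(z_i-r_i^t)^+\le Q_t$. This proves that max-min fairness has $\mathrm{Rev}\le Q$.

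### A.2 Proof of Theorem 1

If everyone is served, nobody donates. The vectors $x^t$ are then the allocations of Karma with no guaranteed share, on demands $e^t$ and a pool of size $(1-\alpha)nf$. That run has the same revocations and no more requests. We may therefore assume $\alpha=0$.

Let $S_j(t)$ be the sum of the $j$ smallest entries of $R^t$, with $R^{-1}=R^0=0$. Define

$$
s_j(t)=S_j(t)-S_j(t-1),\qquad \Phi_t=\sum_{k=1}^{n-1}\frac{s_{n-k}(t)}{k}.
$$

Then $\Phi_0=0$ and $\Phi_t\ge0$. Fix $t\ge1$ and put

$$
x=r^{t-1},\qquad d^-=\min(d^{t-1},d^t),\qquad z=\mathrm{Fill}(R^{t-1},d^-,nf),\qquad G_t=\sum_i(z_i-x_i)^+ .
$$

Note that $\|d^t-d^-\|_1=Q_t$ and $\sum_iz_i\le\sum_ix_i$.

**Revocations.** We have

$$
\mathrm{Rev}_t\le\sum_i\big(\min(x_i,d_i^t)-z_i\big)^++\sum_i(z_i-r_i^t)^+ .
$$

The second sum is at most $Q_t$ by Lemma 2(a). The first vanishes if $z=d^-$. Otherwise $\sum_iz_i=nf=\sum_ix_i$, and the first sum is at most $\sum_i(x_i-z_i)^+=G_t$. Thus

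$$\mathrm{Rev}_t\le G_t+Q_t. \tag{2}$$

**The potential.** Call $i$ a gainer if $z_i>x_i$. Since $\sum_iz_i\le\sum_ix_i$, the number $K$ of gainers is at most $n-1$. There are none when $t=1$. For $t>1$, a gainer was unsatisfied in quantum $t-1$, and every user was served in that quantum. By (1), all gainers are tied for the largest entry of $R^{t-1}$.

List the users by nonincreasing $R^{t-1}$, with the gainers first, in nonincreasing order of $z_i-x_i$. Let $A_k$ consist of all but the first $k$ users. For $k\le K$, the first $k$ users gain at least $kG_t/K$, so

$$z(A_k)-x(A_k)\le-kG_t/K .$$

For $k>K$, the set $A_k$ has no gainer, so $z(A_k)-x(A_k)\le0$.

The set $A_k$ attains the minimum that defines $S_{n-k}(t-1)$. Using it as a candidate at times $t$ and $t-2$, and applying Lemma 2(a), gives

$$
s_{n-k}(t)\le r^t(A_k)\le z(A_k)+Q_t,\qquad s_{n-k}(t-1)\ge x(A_k).
$$

Subtract, divide by $k$, and sum over $k$. We obtain $\Phi_t-\Phi_{t-1}\le H_{n-1}Q_t-G_t$. Hence $\sum_tG_t\le H_{n-1}Q$, and (2) completes the proof. ∎

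### A.3 Proofs of the lower bounds

*Proof of Lemma 1.* Let $\delta^t=\hat R^t-R^t$. Its entries sum to zero, since both mechanisms are Pareto efficient. Fix $\beta'>\beta(T)$ and set

$$g_t(A)=\delta^t(A)-\tfrac{\beta'}2\,|A|\,(n-|A|).$$

We claim that $g_t(A)\le0$ for all $A$ and all $t\le T$. Otherwise, take the first $t$ at which this fails, and a set $A$ maximizing $g_t$. Since $g_{t-1}(A)\le0$, we have $\hat r^t(A)>r^t(A)$. So there are $i\in A$ and $j\notin A$ with $\hat r_i^t>r_i^t$ and $\hat r_j^t<r_j^t$.

Karma serves $j$ and leaves $i$ unsatisfied, so $R_j^t\le R_i^t$. The other mechanism serves $i$ and leaves $j$ unsatisfied, so $\hat R_i^t\le\hat R_j^t+\beta(T)$. Therefore $\delta_i^t-\delta_j^t\le\beta(T)$, and

$$
g_t(A\setminus\{i\})+g_t(A\cup\{j\})=2g_t(A)-\delta_i^t+\delta_j^t+\beta'>2g_t(A).
$$

This contradicts the choice of $A$.

Now let $\beta'\downarrow\beta(T)$. Singletons and their complements give the $\ell_\infty$ bound. The identity $\|\delta^t\|_1=2\max_A\delta^t(A)$ gives the $\ell_1$ bound. ∎

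This proof uses the fairness condition only on the demand sequence at hand.

*Proof of Theorem 2.* Let $D,B,N$ be positive integers with $\max(D,n^2)\le(1-\alpha)f/2$. Put $c_i=i-1$ for $i<n$, and $c_n=(n-1)(n+2)/2$. These offsets sum to $n(n-1)$.

The demand sequence consists of $N$ identical cycles, each with the following stages.

| Stage | Quanta | Demands | Karma's allocation |
|---|---|---|---|
| $0$ | $DB$ | $f-c_i$ for user $i$ | all demands are met |
| $k=1,\dots,n-1$ | $kB$ | $f+D$ for user $n$; $f$ for the others | $f-D/k$ for users $1,\dots,k$; other demands are met |
| $n$ | $B$ | as in stage $n-1$ | $f$ for everyone |

Every listed allocation exceeds $\alpha f$, and nobody donates. All excess demands lie between $(1-\alpha)f/2$ and $3(1-\alpha)f/2$, so $\Delta\le3$.

**Karma's allocation.** Suppose all levels are equal when a cycle starts. Define a user's *lag* as $f$ times the number of elapsed quanta in the cycle, minus its allocation during those quanta. A smaller lag means a higher level. Stage $0$ has no shortage and leaves user $i$ with lag $c_iDB$.

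Follow the listed allocations through a stage $k$ with $1\le k<n$.

- Users $1,\dots,k$ have a common lag, which rises from $(k-1)DB$ to $kDB$.
- A user $i$ with $k<i<n$ keeps lag $(i-1)DB\ge kDB$.
- The lag of user $n$ falls by $D$ per quantum. It reaches $c_nDB-\frac{n(n-1)}2DB=(n-1)DB$ at the end of stage $n-1$.

In stage $n$, all lags are equal. Thus every quantum of stages $1,\dots,n$ uses the whole pool and ends with the unsatisfied users tied at the highest level. Taking that level as the water level shows that the listed allocation is Karma's. The next cycle again starts with equal levels.

**Counting.** The first quantum requests at most $nf$ slices. The only other requests occur at the start of stage 1 of each cycle, so

$$Q\le nf+N(D+n^2). \tag{3}$$

User $k$ has the same demand in stages $k-1$ and $k$. Between them, its allocation falls by $D/k$ if $k<n$, and by $D$ if $k=n$. Karma therefore revokes at least $ND(1+H_{n-1})$ slices.

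Now consider a $\beta$-fair mechanism, and put $\eta=(n-1)\beta(T)/2$. The table also describes Karma with $\alpha=0$, and every stage has at least $B$ quanta. By Lemma 1, each user's average allocation in a stage is within $2\eta/B$ of the listed value.

Hence, from some quantum of stage $k-1$ to some quantum of stage $k$, user $k$'s allocation falls by at least the listed drop minus $4\eta/B$. Its demand is constant in between, so every decrease is a revocation. Consequently

$$\mathrm{Rev}\ge N\big(D(1+H_{n-1})-4n\eta/B\big). \tag{4}$$

Take $D=\lfloor(1-\alpha)f/2\rfloor$. Choose $f$ and then $N$ so large that $ND/(nf+N(D+n^2))$ is as close to $1$ as required. With these fixed, $T$ is a constant multiple of $B$, so $\eta/B\to0$ as $B\to\infty$. The theorem follows from (3) and (4). ∎

*Proof of Corollary 1.* Use the construction with $m$ users, $\alpha=0$, fair share $2m^2$, $D=m^2$, $N=m$ and $B=1$. Give the other users zero demand, and rescale the unit of resource so that the pool sizes agree. Rescaling affects neither the hypothesis nor $\mathrm{Rev}/Q$.

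We have $T\le2m^3$, and demands are at most $3m^2$, so cumulative allocations are at most $6m^5$. On this sequence, the mechanism therefore satisfies the fairness condition with $\beta=6\varepsilon m^5\le\frac12$. Thus $\eta\le m/4$. Applying (3) and (4) with $m$ users gives $Q\le4m^3$ and $\mathrm{Rev}\ge m^3H_{m-1}$. ∎

### A.4 Preliminaries for arbitrary demands

We first separate the effect of moving credits from the effect of changing demands. Put $x^0=e^0=0$ and $C_0=nf$. For $t\ge0$, let

$$y^t=\mathrm{Fill}(L^t,e^t,C_t).$$

This is what users would borrow in quantum $t+1$ if no demand changed. The vectors $x^t$ and $y^t$ have the same sum. Define

$$m_t=\sum_i(y_i^t-x_i^t)^+=\sum_i(x_i^t-y_i^t)^+ .$$

From now on, sums over $t$ run from $0$ to $T-1$.

Since $d^0=0$, we have $\sum_t\|d^{t+1}-d^t\|_1\le2Q$. Also, $\|e^{t+1}-e^t\|_1+|C_{t+1}-C_t|\le\|d^{t+1}-d^t\|_1$. Lemma 2(b) then gives

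$$\sum_t\|x^{t+1}-y^t\|_1\le4Q. \tag{5}$$

In quantum $t+1$, a non-borrower suffers no revocation, and a borrower $i$ suffers at most $(x_i^t-x_i^{t+1})^+$. Hence

$$\mathrm{Rev}\le4Q+\sum_tm_t. \tag{6}$$

When $t$ is fixed, we omit it from the notation. Call $i$ a *gainer* if $y_i>x_i$ and a *loser* if $y_i<x_i$. For $\theta>0$, let

$$F_t(\theta)=\sum_i\big(\min(y_i,\theta)-\min(x_i,\theta)\big).$$

**Lemma 3.** *Suppose $m_t>0$. Let $\ell$ and $\ell'$ be the water levels defining $x$ and $y$, and put $v_t=\ell'-\ell$. Then $0<v_t<e_{\max}$, and:*

*(a) Gainers have $L_i\ge\ell$ and $y_i\le v_t$. Losers have $L_i\le\ell$ and $y_i=\ell'-L_i\ge v_t$.*

*(b) We have*
$$
F_t(\theta)=\begin{cases}\sum_{\text{gainers}}\big(\min(y_i,\theta)-\min(x_i,\theta)\big)&\text{if }\theta\le v_t,\\[2pt]
\sum_{\text{losers}}\big((x_i-\theta)^+-(y_i-\theta)^+\big)&\text{if }\theta\ge v_t.\end{cases}
$$

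*Moreover, for every $\theta>0$, all $F_t(\theta)$ are nonnegative and*

$$\sum_tF_t(\theta)\le4Q. \tag{7}$$

*Proof.* A gainer has $x_i<e_i$, so $L_i\ge\ell$ by (1). Thus $0<y_i\le\ell'-L_i\le v_t$. A loser has $x_i>0$, so $L_i\le\ell$. Since $y_i<e_i$ and $\ell'-L_i\ge v_t>0$, it has $y_i=\ell'-L_i$. Both kinds of user exist, so $0<v_t<e_{\max}$.

Part (b) follows from (a), using $\sum_ix_i=\sum_iy_i$ in the second case. It shows that $F_t(\theta)\ge0$. When $m_t=0$, we have $F_t(\theta)=0$.

Finally, follow the nonnegative function $z\mapsto\sum_i(z_i-\theta)^+$ along $x^0,y^0,x^1,y^1,\dots$. It starts at zero and falls by $F_t(\theta)$ from $x^t$ to $y^t$. By (5), it rises by at most $4Q$ over all other steps. This proves (7). ∎

We next define the potential. Fix $a>0$ and let

$$w(s)=\min(s/a,1),\qquad u(s)=\min\big((s-a)^+,3a\big).$$

For a vector $p\ge0$ and an ordering $\pi$ of the users, put

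$$
\rho_i(p)=\sum_{j\text{ before }i}w(p_j),\qquad\Psi(p,\pi)=\sum_iu(p_i)\ln\big(1+\rho_i(p)\big).
$$

Thus $\rho_i$ is a rank in which entries below $a$ count only fractionally.

**Lemma 4.** *Let $p,q\ge0$, and write $\dot u_i=u(q_i)-u(p_i)$ and $\dot w_i=w(q_i)-w(p_i)$.*

*(a) $\Psi(q,\pi)-\Psi(p,\pi)\le4H_n\|q-p\|_1$.*

*(b) Let $\pi'$ be another ordering. Suppose $p_i\ge p_j$ whenever $p_i,p_j>0$ and $i$ follows $j$ in $\pi$ but precedes it in $\pi'$. Then $\Psi(p,\pi')\le\Psi(p,\pi)$.*

*(c) Let $A=\{i:a\le p_i<q_i\}$, and suppose $\pi$ has the following properties.*

1. *Users with $q_i>p_i$ precede users with $q_i<p_i$.*
2. *If $q_j<p_j$ and $j$ follows $i$, then $q_j\ge q_i$.*
3. *The members of $A$ appear in nonincreasing order of $\dot u_i$, and any nonmember $j$ that precedes a member has $p_j=0$.*

*Then*
$$
\Psi(q,\pi)-\Psi(p,\pi)\le H_n\Big(\sum_i\dot u_i\Big)^++3aH_n\Big(\sum_i\dot w_i\Big)^+-\ln2\sum_{i\in A}\dot u_i .
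$$

*Proof.* Write $\Psi(q,\pi)-\Psi(p,\pi)=\mathrm I+\mathrm{II}$, where

$$
\mathrm I=\sum_i\dot u_i\ln(1+\rho_i(p)),\qquad
\mathrm{II}=\sum_iu(q_i)\ln\frac{1+\rho_i(q)}{1+\rho_i(p)} .
$$

Suppose that $\delta\ge0$ satisfies $\rho_i(q)-\rho_i(p)\le\delta$ for every $i$ with $u(q_i)>0$. These users have $w(q_i)=1$, so their ranks $\rho_i(q)$ are at least $1$ apart. Therefore

$$
\mathrm{II}\le3a\int_0^\delta\sum_{i:\,u(q_i)>0,\ \rho_i(q)>s}\frac{ds}{1+\rho_i(q)-s}\le3aH_n\delta. \tag{8}
$$

(a) We have $\mathrm I\le H_n\|q-p\|_1$, and (8) applies with $\delta=\|q-p\|_1/a$.

(b) Users with $p_i=0$ do not affect $\Psi$, so delete them. Transform $\pi$ into $\pi'$ by adjacent swaps of pairs on which the orderings disagree. Each swap moves some $i$ ahead of some $j$ with $p_i\ge p_j$, and changes no other rank. If $u(p_j)=0$, the only effect on $\Psi$ comes from lowering $i$'s rank. Otherwise $w(p_i)=w(p_j)=1$, and the two users exchange ranks with $u(p_i)\ge u(p_j)$. In neither case does $\Psi$ increase.

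(c) Suppose $u(q_i)>0$, so that $q_i>a$. By property 2, every user $j$ at or after $i$ has $q_j\ge p_j$ or $q_j>a$, and hence $\dot w_j\ge0$. It follows that $\rho_i(q)-\rho_i(p)\le\sum_j\dot w_j$. So (8) applies with $\delta=(\sum_j\dot w_j)^+$.

To bound $\mathrm I$, let $\rho^*$ be the sum of $w(p_j)$ up to and including the last user whose entry increases, or $0$ if there is none. Then $K:=|A|\le\rho^*\le n$. By property 1, every term $\dot u_i\ln\frac{1+\rho^*}{1+\rho_i(p)}$ is nonnegative. By property 3, the $k$-th member $i_k$ of $A$ has rank $k-1$. Hence

$$
\mathrm I\le\ln(1+\rho^*)\sum_i\dot u_i-\sum_{k=1}^K\dot u_{i_k}\ln\frac{K+1}{k}.
$$

The first term is at most $H_n(\sum_i\dot u_i)^+$. In the last sum, both factors are nonincreasing in $k$. The logarithms have average at least $\ln2$, because $K!\le((K+1)/2)^K$. By Chebyshev's sum inequality, that sum is at least $\ln2\sum_{i\in A}\dot u_i$. ∎

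### A.5 Proof of Theorem 3

We bound $\sum_tm_t$ by grouping the quanta with $m_t>0$ according to $v_t$. Each potential below is followed through all quanta. When $m_t=0$, ties in the ordering are broken arbitrarily, and Lemma 4(c) holds trivially.

**One dyadic range.** Fix $a>0$ and let $A_t=\{i:a\le x_i^t<y_i^t\}$. Let $\pi_t$ list the users by nonincreasing $L^t$. Among users at level $\ell$, put the members of $A_t$ first, sorted as Lemma 4(c) requires. The other gainers at that level come next, followed by the rest.

We check the three properties of Lemma 4(c) for $p=x$ and $q=y$.

1. Gainers precede losers, by Lemma 3(a) and the tie-breaking rule.
2. If a loser $j$ follows $i$, then $y_j=\ell'-L_j\ge(\ell'-L_i)^+\ge y_i$.
3. By (1), members of $A_t$ are exactly at level $\ell$, and users above that level have $x_i=0$.

Here $\sum_i\dot u_i=F_t(4a)-F_t(a)$ and $a\sum_i\dot w_i=F_t(a)$. Writing $U_t=\sum_{i\in A_t}\dot u_i$, we get

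$$
\Psi(y^t,\pi_t)-\Psi(x^t,\pi_t)\le H_nF_t(4a)+3H_nF_t(a)-U_t\ln2 .
$$

Users with $x_i^{t+1}>0$ have $L_i^{t+1}=L_i^t+x_i^{t+1}$. One of them can move ahead of another between $\pi_t$ and $\pi_{t+1}$ only if it borrows at least as much. Parts (a) and (b) of Lemma 4 therefore give

$$
\Psi(x^{t+1},\pi_{t+1})-\Psi(y^t,\pi_t)\le4H_n\|x^{t+1}-y^t\|_1 .
$$

The potential starts at zero and is nonnegative. Summing both inequalities and using (5) and (7),

$$\sum_tU_t\le\frac{32H_nQ}{\ln2}\le47H_nQ .$$

Now suppose $v_t\in[2a,4a)$. A gainer in $A_t$ gains exactly $\dot u_i$. Any other gainer has $x_i<a$ and gains less than $4a$. Its contribution to $F_t(2a)$ in Lemma 3(b) is either its whole gain or more than $a$. Thus $m_t\le U_t+4F_t(2a)$, and

$$\sum_{t:\,2a\le v_t<4a}m_t\le47H_nQ+16Q\le63H_nQ. \tag{9}$$

**All small values together.** Now take $a=e_{\min}/2$. For each borrower $i$ of quantum $t$, put

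$$\tilde x_i^t=(2a-x_i^t)^+,\qquad\tilde y_i^t=(2a-y_i^t)^+ .$$

For other users, set both values to zero. With $p=\tilde x$ and $q=\tilde y$, the set $A$ of Lemma 4(c) is the set $\tilde A_t$ of losers with $x_i\le a$. Its members have $\dot u_i=x_i-y_i$.

Let $\tilde\pi_t$ list the users by *nondecreasing* $L^t$. At level $\ell$, put the members of $\tilde A_t$ first, sorted as required, then the other losers, then the rest. The three properties hold again.

1. An entry can increase only for a loser, and decrease only for a gainer. Losers precede gainers.
2. A borrower has $e_i\ge2a$, so $\tilde y_i=\min((2a-\ell'+L_i)^+,2a)$, which is nondecreasing in $L_i$. A non-borrower's entry stays at zero.
3. Members of $\tilde A_t$ have $0<x_i<e_i$, so they are at level $\ell$. By (1), a borrower below that level has $x_i=e_i\ge2a$, and hence $\tilde x_i=0$.

For a borrower,

$$u(\tilde x_i)=(a-x_i)^+,\qquad a\,w(\tilde x_i)=(2a-x_i)^+-(a-x_i)^+,$$

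and likewise for $\tilde y_i$. Hence $\sum_i\dot u_i=-F_t(a)\le0$ and $a\sum_i\dot w_i=F_t(a)-F_t(2a)\le F_t(a)$. Writing $\tilde U_t=\sum_{i\in\tilde A_t}(x_i-y_i)$, we obtain

$$
\Psi(\tilde y^t,\tilde\pi_t)-\Psi(\tilde x^t,\tilde\pi_t)\le3H_nF_t(a)-\tilde U_t\ln2 .
$$

Suppose a borrower $i$ of quantum $t+1$ moves ahead of another such borrower $j$ in this reversed order. Then $x_i^{t+1}\le x_j^{t+1}$, so $\tilde x_i^{t+1}\ge\tilde x_j^{t+1}$. Lemma 4(b) therefore applies as before.

A user that starts or stops being a borrower changes its demand by at least $2a$, while its transformed entry changes by at most $2a$. Thus

$$
\sum_t\|\tilde x^{t+1}-\tilde y^t\|_1\le\sum_t\|x^{t+1}-y^t\|_1+\sum_t\|d^{t+1}-d^t\|_1\le6Q .
$$

Summing the changes in potential, starting from $\tilde x^0=0$, gives

$$\sum_t\tilde U_t\le\frac{(12+24)H_nQ}{\ln2}\le52H_nQ .$$

Suppose $v_t<a/2$. A loser outside $\tilde A_t$ has $x_i>a$. By Lemma 3(b), it contributes $x_i-\max(y_i,a/2)$ to $F_t(a/2)$, which is at least half its loss. So $m_t\le\tilde U_t+2F_t(a/2)$, and

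$$\sum_{t:\,v_t<e_{\min}/4}m_t\le52H_nQ+8Q\le60H_nQ. \tag{10}$$

**Combining the ranges.** Every remaining $v_t$ lies in $[e_{\min}/4,e_{\max})$. This interval is covered by $\lceil\log_24\Delta\rceil$ ranges of the form $[2a,4a)$. By (6), (9) and (10),

$$
\mathrm{Rev}\le4Q+60H_nQ+63H_n\lceil\log_24\Delta\rceil Q\le64H_n\lceil\log_28\Delta\rceil Q .\qquad∎
$$
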